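\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb E}
\newcommand{\med}{\operatorname{med}}

\begin{document}
\title{The Power and Limits of Randomization in Facility Location Games with Ordinal Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomized Facility Location with Ordinal Preferences}
\institute{}
\maketitle

\begin{abstract}
In a facility location game with ordinal preferences, each of $n$ agents ranks $m$ facilities. Her distance to a facility is multiplied by a coefficient between $1$ and $\alpha$ that depends on its rank, and she uses the cheapest facility. We study randomized strategyproof mechanisms for the total cost when both locations and rankings are private.
For two facilities on the real line, the best approximation ratio valid for all $n$ is $\Theta(\alpha)$. The previous guarantee was $\alpha(n-2)$. For $\alpha\le3$ our upper bound holds in every metric space. For larger $\alpha$ the mechanism may build outside the interval spanned by the agents.
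With more facilities and $\alpha\ge 8m^2$, every strategyproof mechanism has ratio $n^{\Omega(1)}$, for fixed $m\ge3$ on a segment and for fixed $m\ge4$ on the real line. This contrasts with three identical facilities, which admit a constant ratio. Finally, for two facilities with an additive penalty, we give a strategyproof $8$-approximation in every metric space.
\keywords{Facility location \and Mechanism design \and Randomization.}
\end{abstract}

\section{Introduction}
In a facility location game, a planner places facilities according to the reports of self-interested agents and cannot use payments \cite{PT}. The planner wants a \emph{strategyproof} mechanism whose total cost is close to the optimum. With several identical facilities, randomization is essential. Deterministic mechanisms for two facilities lose a factor linear in the number $n$ of agents \cite{Lu,FT14}. Randomized mechanisms lose only a constant factor, both for two facilities \cite{Lu} and for three facilities on a line \cite{Aziz,Jia}.

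Chan, Li and Wang \cite{CLW} introduced a model in which the facilities differ and every agent ranks them. For two facilities they obtained a deterministic ratio linear in $n$. They observed that the Proportional Mechanism of \cite{Lu} becomes manipulable in their model, and left randomization open. We ask whether randomization still removes the dependence on $n$ once agents rank the facilities.

\smallskip\noindent\textbf{Motivation.}
Suppose that a town builds two schools of different kinds, and that one of them will certainly be in the center. A family lives one mile from the center. If the schools were identical, a second school three miles out would be useless to this family. With preferences it may be very useful, since it may be of the kind that the family wants. A mechanism that gives more weight to remote agents therefore invites the family to exaggerate its distance. Yet an efficient mechanism has to give remote agents more weight. Our results concern when this conflict can be resolved.

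\smallskip\noindent\textbf{Our Contribution.}
We consider the total cost with private locations and private rankings. Let $\alpha\ge1$ be the coefficient of the least preferred facility. Table~\ref{tab} summarizes the results.

For two facilities on the real line, we show that the optimal ratio is $\Theta(\alpha)$. For $\alpha\le3$ it suffices to run the Proportional Mechanism and label the two facilities by a coin flip. For $\alpha>3$ this is manipulable, and we design a mechanism that exaggerates on the agents' behalf. If the agents lie in $[0,1]$, it builds in $[-2,3]$. Thus for $\alpha>3$ we use the real-line domain of \cite{PT,Lu}, whereas \cite{CLW} confines the facilities to $[0,1]$.

For more facilities we prove an impossibility. If $\alpha\ge8m^2$, every randomized strategyproof mechanism loses a polynomial factor in $n$. This holds for $m\ge3$ on a segment, which is exactly the model of \cite{CLW}, and for $m\ge4$ on the real line. Ordinal preferences change each individual cost by at most the constant factor $\alpha$. Nevertheless, for three facilities on a segment they raise the best strategyproof ratio from at most $6$ \cite{Jia} to $n^{\Omega(1)}$.

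Finally, \cite{CLW} left open the design of mechanisms for the cost objectives in an additive version of the model. For two facilities and the total cost, we give an $8$-approximation.

\begin{table}[t]
\centering
\caption{Our bounds for randomized mechanisms under the total cost objective.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Facilities & Preferences & Domain & Ratio\\ \hline
$m=2$ & $\alpha\le3$ & any metric space & UB: $2(\alpha+1)$\\
$m=2$ & $\alpha\ge3$ & real line & UB: $170(\alpha+1)$\\
$m=2$ & any $\alpha$ & segment or real line & LB: $(\alpha+1)/2$ as $n\to\infty$\\ \hline
$m\ge3$ & $\alpha\ge8m^2$ & segment & LB: $n^{\Omega(1)}$\\
$m\ge4$ & $\alpha\ge8m^2$ & real line & LB: $n^{\Omega(1)}$\\ \hline
$m=2$ & additive & any metric space & UB: $8$\\ \hline
\end{tabular}
\end{table}

\paragraph{Related work.}
For two ranked facilities with private locations, Chan \emph{et al.} \cite{CLW} give a deterministic $\alpha(n-2)$-approximation. They also give a lower bound of the same order for deterministic anonymous mechanisms. Other preference models let agents declare acceptable facilities \cite{Yuan,LLYZ} or fractional preferences \cite{Fong}.

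For two identical facilities, Lu \emph{et al.} \cite{Lu} prove that the Proportional Mechanism is strategyproof and $4$-approximate. All our mechanisms start from their idea of a uniformly random agent followed by a weighted draw. The constant $4$ has recently been improved on the line \cite{MP,Jia}. For three identical facilities on a line, Aziz \emph{et al.} \cite{Aziz} obtain ratio $8$ and Jia \cite{Jia} obtains ratio $6$, both building only at reported locations. Building away from the reports in order to obtain truthfulness appears in the Equal Cost mechanism \cite{FT16}. Building outside the agents' domain is studied in \cite{Gomes}. See \cite{survey} for a survey.

\section{Preliminaries}
There are $n$ agents and $m$ facilities $F_1,\dots,F_m$ in a metric space with distance $d$. On the \emph{segment}, agents and facilities lie in $[0,1]$. On the \emph{real line}, they lie anywhere in $\mathbb R$. Agent $i$ has a location $x_i$ and a ranking $\sigma_i$, where $F_{\sigma_i(j)}$ is her $j$-th choice. We write $t_+=\max\{t,0\}$.

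\smallskip\noindent\textbf{Multiplicative model.}
The coefficients $1=\alpha_1\le\dots\le\alpha_m=\alpha$ are public. If the facilities are placed at $\mathbf y=\langle y_1,\dots,y_m\rangle$, agent $i$ pays
\[
c_i(\mathbf y)=\min_j\ \alpha_j\,d(x_i,y_{\sigma_i(j)}).
\]
The total cost is $SC(\mathbf y)=\sum_ic_i(\mathbf y)$, and $OPT$ is its minimum.

A mechanism maps the reported locations and rankings to a distribution over outcomes $\mathbf y$. It is \emph{strategyproof} (SP) if, whatever the others report, no agent can lower her expected cost by misreporting her location, her ranking, or both. It is \emph{$C$-approximate} if $\E[SC]\le C\cdot OPT$ on every profile. Under an SP mechanism, agents who share a location and a ranking cannot gain from a joint misreport either. This follows by changing their reports one at a time, as in \cite{Lu}.

\smallskip\noindent\textbf{Random labels.}
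Let $m=2$ and $B=(\alpha+1)/2$. Suppose that two points are chosen, and a fair coin decides which of them receives $F_1$. An agent at distances $r>0$ and $s$ from these points has expected cost $r\,g(s/r)$, whatever her ranking, where
\[
g(\delta)=\frac{\min\{1,\alpha\delta\}+\min\{\alpha,\delta\}}2=
\begin{cases}B\delta&\delta\le1/\alpha,\\ (1+\delta)/2&1/\alpha\le\delta\le\alpha,\\ B&\delta\ge\alpha.\end{cases}
\]
In particular, this cost is at most $B\min\{r,s\}$.

\smallskip\noindent\textbf{Pinned facilities.}
Our lower bounds use crowds to hold facilities in place. Let $A$ be a set of at most $m$ integers with $0\in A$, and put at least $N$ agents on each point of $A$. For an outcome $\mathbf y$, let $D=\sum_{p\in A}\min_j|p-y_j|$. We define the \emph{rounded outcome} $\hat{\mathbf y}$ as follows. If $D<1/2$, the points of $A$ have distinct nearest facilities, and we move each of these facilities onto its point. Otherwise, $\hat{\mathbf y}$ is a fixed outcome with a facility on every point of $A$. An agent's \emph{rounded cost} is her cost under $\hat{\mathbf y}$.

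\begin{proposition}\label{prop:round}
Under a $C$-approximate mechanism, the expected cost and the expected rounded cost of any agent located in $[-1,1]$ differ by at most $3\alpha C\cdot OPT/N$. Here $OPT$ refers to the reported profile.
\end{proposition}
\begin{proof}
If $D<1/2$, rounding changes her cost by at most $\alpha D$. Otherwise both costs lie in $[0,\alpha(1+D)]\subseteq[0,3\alpha D]$. Finally, $ND\le SC(\mathbf y)$. \qed
\end{proof}

Section~\ref{sec:two} treats two facilities, Section~\ref{sec:more} treats more facilities, and Section~\ref{sec:add} treats the additive model.

\section{Two Facilities}\label{sec:two}
Our mechanisms first choose an agent uniformly at random, called the \emph{anchor}, and open one facility at her location. Let $r_j$ be the distance from agent $j$ to the anchor. If all $r_j$ are zero, the mechanisms of this section open both facilities there. The identity of the anchor does not depend on the reports, and a truthful anchor pays nothing. It therefore suffices to check strategyproofness for a fixed anchor other than the deviating agent.

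For a fixed anchor, define
\[
\Pi=\sum_z\frac{r_z}{\sum_jr_j}\sum_i\min\{r_i,d(x_i,x_z)\},
\]
with $\Pi=0$ if all $r_j$ vanish. Lu \emph{et al.} \cite{Lu} prove that, in every metric space, the mean of $\Pi$ over the anchor is at most four times the optimal cost for two identical facilities. Since all coefficients are at least $1$,
\begin{equation}\label{eq:lu}
\E[\Pi]\le4\,OPT.
\end{equation}

\subsection{Small Coefficients}
\begin{mechanism}\label{m1}
Choose the anchor, and draw an agent $z$ with probability proportional to $r_z$. Build at the anchor's location and at $x_z$, with random labels.
\end{mechanism}

\begin{theorem}\label{thm:small}
For $m=2$ and $\alpha\le3$, Mechanism~\ref{m1} is SP and $2(\alpha+1)$-approximate in every metric space.
\end{theorem}
\begin{proof}
The expected total cost is at most $B\,\E[\Pi]$, so \eqref{eq:lu} gives the ratio.

An agent at the anchor's location pays nothing. For any other agent, scale distances so that she is at distance $1$ from the anchor. Let $W$ be the sum of the other agents' $r_j$. If $W=0$, she pays nothing when truthful. Otherwise her truthful cost is $S/(W+1)$ for some $S\le BW$. A report at distance $\delta$ from her location and $u\le1+\delta$ from the anchor gives her cost $(S+ug(\delta))/(W+u)$. It suffices to show $ug(\delta)\ge B(u-1)$. Since $g\le B$, the worst case is $u=1+\delta$. The inequality is then clear for $\delta\le1/\alpha$ and for $\delta\ge\alpha$. In between, $(1+\delta)^2/2\ge2\delta\ge B\delta$. \qed
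\end{proof}

\begin{example}
Mechanism~\ref{m1} is not SP for any $\alpha>3$. Put a large crowd at $0$, one agent at $1$, and one agent at a distant point $Z$. The anchor is at $0$ with probability close to $1$. In that event the agent at $1$ pays $B-B/(Z+1)$ when truthful, and $B-2(B-1)/(Z+2)$ when she reports $2$. The latter is smaller for large $Z$.
\end{example}

\subsection{Large Coefficients}
We now work on the real line with $\alpha\ge3$. Put
\[
\mu=\alpha-1,\qquad\lambda=\alpha+1,\qquad\beta=\lambda/\mu,
\]
so that $1<\beta\le2$ and $\alpha\beta\ge6$. An agent at distance $r$ from the anchor receives a weight that grows with a parameter $t\ge0$:
\[
w_r(t)=\frac13\sum_{\rho\in\{4\lambda,\,16\lambda,\,64\lambda\}}\med\{r,\,t,\,\rho r\}.
\]
Thus $w_r(t)=\max\{r,t\}$ for $t\le4\lambda r$. The weight is continuous and nondecreasing in $r$ and in $t$, and $w_r(t)/t$ is nonincreasing in $t$.

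\begin{mechanism}\label{m2}
Choose the anchor, take her location as the origin, and let $W(t)=\sum_jw_{r_j}(t)$. Draw an agent $z$ with probability $r_z/W(0)$. Independently draw $T\in(0,\infty]$ with $\Pr[T>t]=W(0)/W(t)$. If $T\ge r_z$, let $y=x_z$. Otherwise let $y=\beta T$ or $y=-\beta T$ with equal probability. Build at $0$ and at $y$, with random labels.
\end{mechanism}

We call the event $T<r_z$ an \emph{interception}. Interceptions give nearby agents the benefit that they would otherwise seek by exaggerating. The random sign makes interceptions worthless to remote agents, and the stretch $\beta$ compensates for a possible change of side. The three values of $\rho$ limit the effect of understating a distance.

\begin{theorem}\label{thm:large}
For $m=2$ and $\alpha\ge3$, Mechanism~\ref{m2} is SP and $170(\alpha+1)$-approximate on the real line.
\end{theorem}

We first describe the cost of an interception at $T=t$ to an agent located at $1$. It equals
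\[
k(t)=\frac{g(|\beta t-1|)+g(\beta t+1)}2=k_0(t)-\frac{(1-\alpha|\beta t-1|)_+}4,
\]
where
\[
k_0(t)=\begin{cases}1&t\le1/\beta,\\ (1+\beta t)/2&1/\beta\le t\le\mu/\beta,\\ B-\beta(\mu-t)/4&\mu/\beta\le t\le\mu,\\ B&t\ge\mu.\end{cases}
\]
The subtracted term vanishes for $t\ge1-1/\alpha$, and its integral is $1/(4\alpha\beta)\le1/24$. Let $k^+(t)=\max\{k(t),g(1+t)\}$ and $t_0=\frac{\alpha+3}{\beta(\alpha+2)}\in(\frac12,1-\frac1\alpha)$.

\begin{lemma}\label{lem:k}
The following statements hold.
\begin{enumerate}
\item[(a)] $k^+(t)=1+t/2$ on $[0,\mu/2]$, and $k^+=k$ on $[\mu/2,\infty)$. For $t\ge1$, we have $k^+(t)\le1+t/2+\min\{1/2,(t-1)/6\}$.
\item[(b)] $k\le1$ on $[0,t_0]$ and $k\ge1$ on $[t_0,\infty)$. Also $k(t)\ge\max\{3/4,\,g(|t-1|)\}$.
\item[(c)] For $\delta\ge0$, we have $(1+\delta)g(\delta)-\int_1^{1+\delta}k^+\ge\frac3{40}\min\{\delta,\alpha\}$.
\item[(d)] For $1\le b\le\lambda$, we have $\frac{(b-1)^2}4\le\int_1^b(k-1)\le\frac{b^2-1}4+\frac1{20}$.
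\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $g(1+t)=1+\min\{t,\mu\}/2$. The function $k(t)-1-t/2$ is nonpositive outside $[\mu/2,\mu]$. On this interval its graph is a triangle with apex at $\mu/\beta$ and height $\frac{\mu-2}{2(\mu+2)}=\frac{\mu/\beta-1}{2\alpha}$. The claims follow since $\mu/2\ge1$.

(b) The comparisons with $1$ and $3/4$ are read off the formula for $k$. For $t\ge1$, both points $\pm\beta t$ are at least as far from $1$ as $t$ is. For $1-1/\alpha\le t\le1$, we have $k(t)\ge1\ge g(1-t)$. For smaller $t$, we have $k(t)\ge1-\beta t/4\ge1-t/2=g(1-t)$.

(c) By (a), the integral is at most $3\delta/2+\delta^2/3$. For $\delta\le1/\alpha$, use $g(\delta)\ge2\delta$. For $1/\alpha\le\delta\le\alpha$, the left side is at least $\frac12-\frac\delta2+\frac{\delta^2}6$, which exceeds $\frac{3\delta}{40}$ because $(23/40)^2<1/3$. For $\delta\ge\alpha$, the left side is constant.

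(d) On $[1,\alpha]$ we have $k(t)\ge(1+t)/2$. On $[\mu,\lambda]$ the constant $k=B$ is the mean of $(1+t)/2$. This gives the lower bound. For the upper bound, $k(t)-1-t/2$ forms a negative triangle on $[1,\mu/2]$, followed by the positive triangle from (a). Their signed areas sum to
\[
-\frac{(\mu-2)^2}{8\mu}+\frac{\mu(\mu-2)}{8(\mu+2)}=\frac{\mu-2}{2\mu(\mu+2)}\le\frac1{20}.
\]
This proves (d). \qed
\end{proof}

\smallskip\noindent\textbf{The cost of a report.}
The mechanism ignores rankings, so only locations matter. Fix the anchor and a deviating agent. If she is at $0$, or if everyone else is at $0$, her truthful cost is zero. Otherwise, by scaling and reflection, assume that she is at $1$. With sums over the other agents, put
\[
R(t)=\sum_{r_j>t}r_j,\qquad L(t)=\sum_{r_j\le t}w_{r_j}(t),\qquad\nu(t)=\sum_jw_{r_j}'(t)\le\frac{L(t)}t.
\]
Suppose that she reports $x'$, and let $u=|x'|$ and $\gamma=g(|x'-1|)\ge g(|u-1|)$. The total weight is $W_u=R+L+w_u$. It is nondecreasing in $t$, and so is $t/W_u(t)$. Define
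\[
G_u(t)=\frac{R(t)+u\mathbf 1[t<u]}{W_u(t)},\qquad f_u=\frac{G_uW_u'}{W_u},\qquad\kappa(t)=\frac t{R(t)+L(t)+t}.
\]
Then $G_u(t)=\Pr[\min\{r_z,T\}>t]$, and $f_u(t)$ is the density of an interception at $t$. Another agent $j$ is drawn without interception with probability $r_j/W_u(r_j)$. For the deviating agent this probability is $\kappa(u)$.

Let $\phi$ be continuous, piecewise linear and eventually constant. Adding and subtracting $\E[\phi(\min\{r_z,T\})]$, we write her expected cost as
\begin{equation}\label{eq:cost}
\begin{split}
\phi(0)&+\int_0^\infty\big[\phi'G_u+(k-\phi)f_u\big]+(\gamma-\phi(u))\kappa(u)\\
&+\sum_j\big(g(|x_j-1|)-\phi(r_j)\big)\frac{r_j}{W_u(r_j)}.
\end{split}
\end{equation}
Let $\Delta$ be this cost minus the truthful cost, for which $u=1$ and $\gamma=0$. In each of the next two lemmas, we choose $\phi$ so that the final sum contributes a nonnegative amount to $\Delta$.

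\begin{lemma}\label{lem:over}
If $u>1$, then $\Delta\ge0$.
\end{lemma}
\begin{proof}
Take $\phi=k^+$ and $e=\phi-k\ge0$. Since $g(|x_j-1|)\le\phi(r_j)$ and $W_u\ge W_1$, we may drop the sum in \eqref{eq:cost}:
\[
\Delta\ge\int_0^\infty\big[\phi'(G_u-G_1)-e(f_u-f_1)\big]+(\gamma-\phi(u))\kappa(u)+\phi(1)\kappa(1).
\]
The integrand vanishes for $t>\min\{u,\mu\}$. For $t<u$ put
\[
H(t)=\frac{(u-\max\{1,t\})L(t)}{W_u(t)W_1(t)}.
\]
For $t<\min\{u,\mu\}$, the definitions give
\begin{align*}
G_u-G_1&=H+\mathbf 1[t>1]\,\kappa,\\
f_u-f_1&\le\frac{\nu\,(G_u-G_1)}{W_1}\le\frac Ht+\mathbf 1[t>1]\Big(\frac\kappa t-\kappa'\Big).
\end{align*}
The last step uses $\nu/W_1\le1/t$, and $\kappa/t-\kappa'=(\nu+1)\kappa/W_1$ for $1<t<\mu$. Let $q=\phi'-e/t$. Substituting and integrating $e\kappa'$ by parts, we obtain
\begin{equation}\label{eq:over}
\Delta\ge\int_0^uqH+\int_1^u\Big(k'-\frac et\Big)\kappa+(\gamma-k(u))\kappa(u)+k(1)\kappa(1).
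\end{equation}

We bound the first integral. By Lemma~\ref{lem:k}(a), $q=(k-1)/t$ on $(0,\mu/2)$, and $q=k'$ afterwards. So $q\le0$ before $t_0$ and $q\ge0$ after $t_0$. The function $t^2L/(W_uW_1)$ is nondecreasing, and its value $h$ at $t_0$ satisfies $h\le t_0^2/W_1(t_0)\le t_0\kappa(1)$. Therefore
\[
\int_0^uqH\ge h\int_0^u\frac{q(t)}{t^2}\,(u-\max\{1,t\})\,dt.
\]
Integrating the two terms of $k$ separately gives
\[
\int_0^1\frac q{t^2}=\frac{(\beta-1)^2}4-\frac{\beta(\beta^2-1)}{16}=-\frac{(\beta-1)(\beta^2-3\beta+4)}{16}\ge-\frac{\beta-1}8.
\]
On $(1,2)$, either $q=(\beta t-1)/(2t)$ or $q\ge\beta/4$, so $q\ge(\beta-1)/2$. Thus $\int_1^2q/t^2\ge(\beta-1)/4$. If $u\ge3$, then $u-2\ge(u-1)/2$, and hence $\int_0^uqH\ge0$. If $u<3$, we use $t_0(\beta-1)/8=\frac{\alpha+3}{4(\alpha+1)(\alpha+2)}\le\frac3{40}$. In both cases
\[
\int_0^uqH\ge-\varepsilon\,\kappa(1),\qquad\text{where }\varepsilon=\tfrac3{40}(u-1)\mathbf 1[u<3].
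\]

After this substitution in \eqref{eq:over}, the coefficient of $\kappa(1)$ is $k(1)-\varepsilon>0$. The coefficient $k'-e/t$ is also nonnegative: on $(1,\mu/2)$ we have $k'=\beta/2$ and $e\le1/2$, and afterwards $e=0$. Since $\kappa(t)/t$ is nonincreasing, we may replace $\kappa(t)$ by its lower bound $t\kappa(u)/u$ throughout. This yields
\[
\Delta\ge\frac{\kappa(u)}u\Big(u\gamma-\int_1^uk^+-\varepsilon\Big),
\]
which is nonnegative by Lemma~\ref{lem:k}(c). \qed
\end{proof}

\begin{lemma}\label{lem:under}
If $u\le1$, then $\Delta\ge0$.
\end{lemma}
\begin{proof}
Take $\phi(t)=g(|t-1|)$ and $e=k-\phi\ge0$. Now $g(|x_j-1|)\ge\phi(r_j)$, $W_u\le W_1$, $\gamma\ge\phi(u)$ and $\phi(1)=0$. Hence
\[
\Delta\ge\int_0^\lambda I,\qquad\text{where }I=\phi'(G_u-G_1)+e(f_u-f_1).
\]
Let $\Theta=R/W_1^2$, which is nonnegative and nonincreasing.

\smallskip\noindent\textbf{Step 1.} \emph{The range $t<1$.}
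Put $X=G_1-G_u$ and $F=1-G_1=L/W_1$. The product $XW_uW_1$ equals $(1-u)L$ for $t<u$, and $L+w_u(R+1)$ for $t>u$. It is nondecreasing, because $w_u\le1$ and each jump transfers some $r_j$ from $R$ to $L$. So $t^2XF$ is nondecreasing. Moreover,
\[
f_u-f_1\ge-\frac{\nu X}{W_1}+w_u'\Theta\ge-\frac{XF}t+w_u'\Theta.
\]
For $t>u$ we also have $X\ge w_u/W_1$, so $XG_1\ge w_u\Theta$. Writing $X=XF+XG_1$ and $p=-\phi'-e/t$, we get
\[
I\ge p\,XF+\mathbf 1[t>u]\,\Theta\,(-\phi'w_u+ew_u').
\]
Here $p=(1-k)/t$ for $t<1-1/\alpha$, and $p=(B-k)/t\ge1/2$ for $t>1-1/\alpha$. Thus $p$ is negative only on $(t_0,1-1/\alpha)$. This interval has length $\frac2{\alpha\beta(\alpha+2)}\le\frac1{15}$, and on it $t>\frac12$ and $k-1\le\frac1{2\alpha}$. So $\int_{t_0}^1p/t^2\ge\frac1{2\alpha}-\frac4{15\alpha}>0$. The monotonicity of $t^2XF$ now gives $\int_0^1pXF\ge0$.

The remaining bracket is nonnegative and equals $kw_u'-(\phi w_u)'$. Hence
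\[
\int_0^1I\ge\Theta(1)\Big(u\phi(u)+\int_u^1kw_u'\Big).
\]

\noindent\textbf{Step 2.} \emph{The range $1<t<\lambda$.}
Here $w_1(t)=t$, so $G_u-G_1\ge(t-w_u)\Theta$ and $f_u-f_1\ge-(1-w_u')\Theta$. It follows that $I\ge\Theta M'$, where
\[
M(b)=u\phi(u)+\int_u^bkw_u'-\int_1^bk+\phi(b)\big(b-w_u(b)\big).
\]
Together with Step 1, this gives $\Delta\ge\Theta(1)M(1)+\int_1^\lambda\Theta M'$. Since $\Theta$ is nonnegative and nonincreasing, it suffices to prove $M(b)\ge0$ for all $b\in[1,\lambda]$.

\smallskip\noindent\textbf{Step 3.} \emph{Nonnegativity of $M$.}
Fix $b$. Let $\tilde k$ equal $\phi(u)$ on $[0,u]$ and $k$ afterwards, and define
\[
S(s)=b\phi(b)-\int_1^bk+\int_0^s\big(\tilde k-\phi(b)\big).
\]
By the definition of $w_u$, we have $3M(b)=\sum_\rho S(\min\{\rho u,b\})$. Also $S(b)=\int_0^1\tilde k\ge0$. This settles $u\ge1/4$, where every $\rho u\ge b$.

Let $u<1/4$. Then $\phi(u)=1-u/2$ and $\int_0^1(1-\tilde k)_+\le\frac1{32}+\frac1{24}<\frac3{40}$, so $S(b)\ge\frac{37}{40}$. If $b\le3/2$, then $\phi(b)\le3/4\le\tilde k$, and $S(s)\ge S(0)\ge0$ by Lemma~\ref{lem:k}(c). Otherwise $\phi(b)=b/2$. With $x=b-2$, Lemma~\ref{lem:k}(d) gives
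\begin{equation}\label{eq:S}
S(s)\ge\frac18+\frac{x^2}4-\frac{xs}2+\frac{(s-1)_+^2}4\qquad(0\le s\le b).
\end{equation}
This is positive for $x\le0$, so let $x>0$. We may assume that some of the three values $\rho u$ lie below $b$. Let $s$ be the largest of those. We use that $(s-1)_+^2/4-as\ge-a-a^2$ for $a\ge0$.
\begin{itemize}
\item If three values lie below $b$, they are $s,s/4,s/16$. By \eqref{eq:S} with $a=21x/32$, we get $3M(b)\ge\frac38-\frac{21}{32}x+\frac{327}{1024}x^2>0$.
\item If two values lie below $b$, the third contributes $S(b)$. With $a=5x/8$, we get $3M(b)\ge\frac{47}{40}-\frac58x+\frac7{64}x^2>0$.
\item If one value lies below $b$, we use $\tilde k(t)-\phi(b)\le\frac32-\frac{b-t}2$ from Lemma~\ref{lem:k}(a). It gives $S(s)\ge S(b)-\frac94$, so $3M(b)\ge\frac{111}{40}-\frac94>0$.
\end{itemize}
The two quadratics are positive because their discriminants are negative. \qed
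\end{proof}

\begin{proof}[of Theorem~\ref{thm:large}]
Lemmas~\ref{lem:over} and~\ref{lem:under} give strategyproofness. For the ratio, fix the anchor. Outcomes without interception contribute at most $B\Pi$ to the expected total cost. The formula for $k$ gives $k(t)\le\frac32\med\{1,t,\lambda\}\le\frac32w_1(t)$. By scaling, an interception at $t$ has total cost at most $\frac32W(t)$. Since $T$ has density $W(0)W'/W^2$, interceptions contribute at most
\[
\frac32\sum_zr_z\int_0^{r_z}\frac{W'}W\le\frac32\sum_z\frac{r_z}{W(0)}\sum_i\big(w_{r_i}(r_z)-r_i\big).
\]
Each difference is at most $\min\{|x_z-x_i|,\,28\lambda r_i\}$, so this is at most $42\lambda\Pi$. By \eqref{eq:lu}, the ratio is at most $4(B+42\lambda)=170\lambda$. \qed
\end{proof}

\subsection{Lower Bound}
The linear dependence on $\alpha$ is necessary.

\begin{theorem}\label{thm:lb2}
Let $m=2$, on the segment or the real line. If an SP mechanism is $C$-approximate for every $n$, then $C\ge(\alpha+1)/2$. This holds even if rankings are public.
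\end{theorem}
\begin{proof}
Put $N$ agents on each point of $A=\{0,1\}$. Let $r=1/(\alpha+1)$, and put two agents with opposite rankings at $\epsilon\in(0,r)$. The rounded cost of an agent at $x\in[0,r]$ is $ax$, where $a$ is her coefficient for the facility at $0$. So one of the two agents has expected rounded cost at least $B\epsilon$.

Consider the second profile in which she is at $r$. Its optimum is at most $r+\alpha\epsilon$. In both profiles, the error in Proposition~\ref{prop:round} is at most $\eta=6\alpha C/N$. She must not gain by reporting $r$ when she is at $\epsilon$, so $\E[a]\ge B-2\eta/\epsilon$ in the second profile. Hence $r(B-2\eta/\epsilon)-\eta\le C(r+\alpha\epsilon)$. Let $N\to\infty$ and then $\epsilon\to0$. \qed
\end{proof}

\begin{corollary}
For two facilities on the real line, the best ratio that an SP mechanism can guarantee for all $n$ is $\Theta(\alpha)$.
\end{corollary}

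\section{Three or More Facilities}\label{sec:more}
Mechanism~\ref{m2} needs room for its interceptions, and further facilities can take this room away. We pin all facilities but one, and let a block of agents near $0$ compete with a remote agent for the remaining one. The block still benefits from a facility far beyond its own location. So unless the mechanism overshoots on the block's behalf, the block's chance of being served can decay only slowly as it approaches $0$, and this is inefficient.

We then rule out overshooting by adding agents who benefit from an overshoot but not from a facility at the block. Any of them could trigger an overshoot by posing as the remote agent.

\begin{theorem}\label{thm:imp}
Fix $m\ge3$ on the segment, or $m\ge4$ on the real line. Fix any coefficients with $\alpha=\alpha_m\ge8m^2$. There is $c>0$ such that, for all sufficiently large $n$, every randomized mechanism that is SP with private locations and rankings has approximation ratio at least $n^c$ for the total cost.
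\end{theorem}

A mechanism could also reward or punish agents through the labels of the facilities. Random rankings remove this possibility. Call a mechanism \emph{anonymous} if its output distribution depends only on the multiset of reports. Let $\bar c(x,\mathbf y)$ be the cost at location $x$ averaged over all $m!$ rankings.

\begin{lemma}\label{lem:avg}
Let the mechanism be anonymous. Suppose that $K$ groups of equal size are located at $x$. Each group has one uniformly random ranking, independent of all other reports. If all rounded costs at $x$ are at most $\Gamma$, then each member of each group has expected rounded cost at least $\E[\bar c(x,\hat{\mathbf y})]-\Gamma\sqrt{m!/K}$.
\end{lemma}
\begin{proof}
By symmetry, her expected rounded cost equals the expected average over the groups. Let $p_\sigma$ be the fraction of groups with ranking $\sigma$. For every outcome, this average is within $\Gamma\sum_\sigma|p_\sigma-1/m!|$ of $\bar c(x,\hat{\mathbf y})$. Each $p_\sigma$ has mean $1/m!$ and variance at most $1/(m!K)$, which gives the bound. \qed
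\end{proof}

\begin{proof}[of Theorem~\ref{thm:imp}]
Randomly permuting the agents preserves strategyproofness and the ratio, so we assume anonymity. Put
\[
\bar\alpha=\frac1m\sum_j\alpha_j,\qquad q=m(m-1),\qquad Q=\frac\alpha4,\qquad\theta=\frac{\alpha-2}{2\alpha q}.
\]
Then $\theta<1/2$ and $\theta Q=(\alpha-2)/(8q)>1$. Let $J$ be the largest integer with $mQ^{17J}\le n$, and set
\[
U=Q^J,\qquad C=(\theta Q)^{J/3},\qquad K=\lceil U^4\rceil,\qquad M=\lceil U^8\rceil,\qquad z=\frac M{JC}.
\]
We have $n^c\le C\le U^{1/3}$ for some $c>0$ and all large $n$. Suppose that the mechanism is $C$-approximate. All constants in $O(\cdot)$ below depend only on $m$ and $\alpha$.

\smallskip\noindent\textbf{The instances.}
In the segment case, rescale the segment to $[0,z]$ and let $A=\{0,1,\dots,m-2\}$. On the real line, let $A=\{-1,0,\dots,m-3\}$. For $0\le j\le J$, let
\[
r_j=\frac{Q^{-j}}{4\alpha},\qquad v_j=\frac{\alpha+3r_j/2}{\alpha+1}.
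\]
The agents are as follows.
\begin{itemize}
\item There are $K$ \emph{blocks} of $M$ agents each, located at $1/M$. One block is called the \emph{mover}.
\item There are $K$ \emph{watchers} at each $v_j$. On the real line there are also $K$ watchers at each $-v_j$.
\item There is one \emph{outsider} at $z$.
\item All remaining agents are on $A$, with at least $U^{17}$ on each point.
\end{itemize}
Each block and each watcher has an independent, uniformly random ranking. The other rankings are fixed.

Call this random profile $\mathcal P_*$. Let $\mathcal P_j$ be the same profile with the mover at $r_j$. Let $\mathcal P_j^+$ be obtained from $\mathcal P_j$ by turning the outsider into one more watcher at $v_j$, with her own random ranking. On the real line, define $\mathcal P_j^-$ in the same way using $-v_j$.

A rounded outcome has $m-1$ facilities on $A$ and one \emph{free} facility, whose location we denote by $Y$. When $D\ge1/2$, we take $Y=z$. With facilities on $A$, the agents at $1/M$ and the watchers pay at most $V=O(JK)$ in total, and $CV=O(U^5)$. Every profile above has $OPT\le V+\alpha z$, so $C\cdot OPT=O(M)$. The error in Proposition~\ref{prop:round} is therefore at most $\eta=O(U^{-9})$.

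We record three consequences of the approximation guarantee. In $\mathcal P_j^\pm$ we have $OPT\le V$. If $|Y|>3r_j/2$, each member of the mover has rounded cost at least $r_j/2$. Hence
\begin{equation}\label{eq:a1}
\Pr_{\mathcal P_j^\pm}\big[|Y|>3r_j/2\big]\le\frac{2(CV/M+\eta)}{r_j}=O(U^{-2}).
\end{equation}
Next, if $|Y|\le1/2$, an agent at $z$ pays at least $z-m\ge U^7$ under the actual outcome. In $\mathcal P_*$ we have $OPT\le V$, so
\begin{equation}\label{eq:a2}
\Pr_{\mathcal P_*}\big[|Y|\le1/2\big]=O(U^{-2}).
\end{equation}
Finally, let $p_j=\Pr_{\mathcal P_j}[|Y|\le2r_j]$. The same two arguments, with $OPT\le V+\alpha z$ in $\mathcal P_0$ and $OPT\le V+\alpha Mr_J$ in $\mathcal P_J$, give
\begin{equation}\label{eq:a3}
p_0=1-O(1/J),\qquad p_J=O(JC^2/U).
\end{equation}

\noindent\textbf{Step 1.} \emph{Overshooting is rare:}
\begin{equation}\label{eq:s1}
\Pr_{\mathcal P_j}\big[2r_j<|Y|\le1/2\big]=O(1/U).
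\end{equation}
Let $\ell=1-v_j$, so that $\alpha\ell=v_j-3r_j/2\le1$. For an agent at $v_j$, no facility in $(-\infty,3r_j/2]\cup[2,\infty)$ is cheaper than the one at $1$. Thus $\bar c(v_j,\hat{\mathbf y})=\bar\alpha\ell$ whenever $|Y|\le3r_j/2$. By \eqref{eq:a1} and Lemma~\ref{lem:avg}, the additional watcher in $\mathcal P_j^+$ has expected rounded cost at least $\bar\alpha\ell-O(U^{-2})$.

Suppose that she submits the outsider's report instead. The reported profile is then $\mathcal P_j$, and the outcome is independent of her true ranking. Using the facility at $1$ costs her $\bar\alpha\ell$ in expectation. Given the outcome, with probability $1/q$ she ranks the free facility first and the facility at $1$ last. If also $2r_j<Y\le1/2$, she saves $\alpha\ell-(v_j-Y)\ge r_j/2$ by using the free facility. Strategyproofness gives
\[
\frac{r_j}{2q}\Pr_{\mathcal P_j}\big[2r_j<Y\le1/2\big]\le O(U^{-2})+2\eta.
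\]
On the segment, $Y\ge0$. On the real line, $\mathcal P_j^-$ gives the same bound for $-Y$. Since $1/r_j=O(U)$, this proves \eqref{eq:s1}.

\smallskip\noindent\textbf{Step 2.} \emph{The label at $0$ does not favor the mover.} Let $a$ be the mover's coefficient for the facility pinned at $0$. We claim that
\begin{equation}\label{eq:s2}
\E_{\mathcal P_j}[a]\ge\bar\alpha-O(1/U).
\end{equation}
If $|Y|>1/2$, then $\bar c(1/M,\hat{\mathbf y})=\bar\alpha/M$. Apply \eqref{eq:a2} and Lemma~\ref{lem:avg} with $\Gamma=\alpha/M$. In $\mathcal P_*$, each member of the mover then has expected rounded cost at least $(\bar\alpha-O(1/U))/M$. By jointly reporting $r_j$ with their true ranking, the members obtain expected rounded cost at most $\E_{\mathcal P_j}[a]/M$. They cannot gain, and $\eta M=O(1/U)$. This proves \eqref{eq:s2}.

\smallskip\noindent\textbf{Step 3.} \emph{The probabilities $p_j$ decay slowly.} Let $j\ge1$. If $|Y|>1/2$, the rounded cost at $r_j$ is exactly $ar_j$, because $(\alpha+1)r_j\le1/2$. By \eqref{eq:s1} and \eqref{eq:s2}, a truthful member of the mover in $\mathcal P_j$ has expected rounded cost at least
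\[
r_j\big(\bar\alpha-\alpha p_j-O(1/U)\big).
\]
Let the mover instead report $r_{j-1}$ together with a fresh random ranking. The outcome is then distributed as in $\mathcal P_{j-1}$, independently of the mover's true ranking. With probability $1/q$, the true ranking has the free facility first and the facility at $0$ last. If also $|Y|\le2r_{j-1}$, each member saves at least $\alpha r_j-(2r_{j-1}+r_j)=r_j(\alpha-2)/2$ by using the free facility. So her expected rounded cost is at most $r_j(\bar\alpha-\alpha\theta p_{j-1})$. The mover cannot gain, and therefore
\[
p_j\ge\theta p_{j-1}-O(1/U).
\]

Since $\theta<1/2$, iterating gives $p_J\ge\theta^Jp_0-O(1/U)=(1-o(1))\,C^3/U$. This contradicts \eqref{eq:a3} for large $n$, because $C$ grows exponentially in $J$. \qed
\end{proof}

\section{Extension to the Additive Model}\label{sec:add}
In the additive model of \cite{CLW} with two facilities, an agent pays a public penalty $a\ge0$ for using her second choice:
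\[
c_i(\mathbf y)=\min\{d(x_i,y_{\sigma_i(1)}),\ d(x_i,y_{\sigma_i(2)})+a\}.
\]
Here a mechanism with bounded ratio must use the rankings \cite{CLW}. We let the anchor's ranking fix the labels. The ranking of any other agent decides only whether she takes part in the second draw.

\begin{mechanism}\label{m3}
Choose the anchor, and build her first choice at her location. Give agent $j$ weight $w_j=0$ if she has the anchor's ranking and $r_j\le a$, and weight $w_j=r_j+a$ otherwise. Build the other facility at $x_j$ with probability proportional to $w_j$. If all weights vanish, build it at the anchor's location.
\end{mechanism}

\begin{theorem}\label{thm:add}
For two facilities in the additive model, Mechanism~\ref{m3} is SP and $8$-approximate for the total cost in every metric space.
\end{theorem}
\begin{proof}
Fix the anchor $i$. Put $(b_j,\rho_j)=(a,\,r_j-a)$ if $j$ has the anchor's ranking, and $(b_j,\rho_j)=(0,\,r_j+a)$ otherwise. If the other facility is at $y$, agent $j$ pays $b_j+\min\{\rho_j,d(x_j,y)\}$. Note that $\rho_j\le w_j\le2(b_j+\rho_j)$.

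\emph{Strategyproofness.} If $\rho_j\le0$, the cost of agent $j$ does not depend on $y$. Otherwise $w_j=r_j+a$. A report at distance $\delta$ from $x_j$, with either ranking, then has weight $w'\le w_j+\delta$. Let $W$ be the total weight of the others. If $W=0$, the truthful report gives her the least possible cost $b_j$. If $W>0$, then apart from $b_j$ she pays $S/(W+w_j)$ when truthful, for some $S\le\rho_jW$. After the misreport she pays $(S+w'\min\{\rho_j,\delta\})/(W+w')$. It suffices that $w'\min\{\rho_j,\delta\}\ge\rho_j(w'-w_j)$. This is clear if $w'\le w_j$ or $\delta\ge\rho_j$. Otherwise it follows from $w'\ge\rho_j$ and $\delta\ge w'-w_j$.

\emph{Approximation.} Let $c_j^*$ be the costs in an optimal solution, and let $y^*$ be the location of the facility that the anchor does not use there. Let $Z$ be the total cost when the anchor's first choice is at $x_i$ and the other facility is at $y^*$. In this outcome each agent $j$ pays at most $c_j^*+c_i^*$. Indeed, if $i$ and $j$ share a facility in the optimum, then $j$ can go to $x_i$. When their rankings differ, one of them already pays $a$ in the optimum. If they do not share a facility, then $j$ can go to $y^*$, whose label has changed only if $c_i^*\ge a$. Averaging over the anchor gives $\E[Z]\le2\,OPT$.

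It remains to bound the mechanism's cost by $4Z$, which we do along the lines of \cite{Lu}. Let $d_j=d(x_j,y^*)$, $T=\{j:d_j<\rho_j\}$, and $Z_0=\sum_{j\notin T}(b_j+\rho_j)$. Then $Z=Z_0+\sum_{j\in T}(b_j+d_j)$. If all weights vanish, then $T$ is empty and the cost is $Z$. Otherwise, when agent $l$ is drawn, the total cost is at most
\[
Z_0+\sum_{j\in T}b_j+\sum_{j\in T}\min\{w_j,d(x_j,x_l)\}.
\]
Draws $l\notin T$ contribute at most $\sum_{l\notin T}w_l\le2Z_0$ to the expectation of the last sum. For $j,l\in T$ we have $|w_j-w_l|\le d(x_j,x_l)$, so
\[
w_l\min\{w_j,d(x_j,x_l)\}\le2\min\{w_j,w_l\}\,d(x_j,x_l)\le2(w_ld_j+w_jd_l).
\]
Hence draws $l\in T$ contribute at most $4\sum_{j\in T}d_j$. The expected total cost is at most $4Z$. \qed
\end{proof}

\section{Conclusion}
For two ranked facilities on the real line, randomization removes the dependence on the number of agents, and the optimal ratio for the total cost is $\Theta(\alpha)$. For $\alpha\ge8m^2$, it cannot do so with at least three facilities on a segment or at least four on the real line.

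Our results do not settle two boundary cases: two facilities confined to a segment with $\alpha>3$, and three facilities on the whole line. It is also open how small $\alpha$ can be in Theorem~\ref{thm:imp}, what the true exponent of $n$ is, and whether that theorem holds with public rankings. We have not tried to optimize the constant in Theorem~\ref{thm:large}.

\end{document}
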